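# Optimal risk allocations without well-posedness for monotone continuous risk functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiesel and Rüschendorf characterize allocations of minimal total risk by a common subgradient, provided that the problem is well posed in a Banach space. We remove this proviso for convex risk functionals on $d$-dimensional random vectors which are monotone continuous and have $L^0$-convex domains. If one trader assigns finite risk to all bounded vectors, an allocation with finite risks is optimal exactly when a single random vector, possibly not integrable, is a generalized subgradient for every trader. Without this finiteness assumption the characterization holds after adding at most $d$ lexicographically ordered random price vectors, and the number $d$ is sharp. A weaker property, inner continuity, gives a common random subgradient along all directions in which the aggregate risk can be moved both ways. Among functionals with $L^0$-convex domain and the Fatou property, inner continuity is also necessary for this conclusion.

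**Key words:** Optimal risk allocation, infimal convolution, state prices, facial reduction, Lebesgue property

**JEL classification:** C61, D51, G22

## 1 Introduction

Since Borch (1962), optimal risk exchanges have been described by the equality of the traders' marginal risks. For convex risk measures this becomes the existence of a common subgradient (see Jouini et al. (2008), Filipović and Svindland (2008) and, for risk vectors, Kiesel and Rüschendorf (2010)). Kiesel and Rüschendorf (2014), cited below as [KR], prove this characterization in their Theorem 2.2 for risk functionals on $E^d$, where $E$ is a Banach space. They assume that the problem is *well posed*: the sum of the risk functionals is continuous at some allocation of the aggregate risk $X$. This fails as soon as one domain has empty interior, as is typical for the entropic risk measure or for a sign constraint in $L^p$, $p<\infty$.

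Several ways of weakening the assumption are known.

- Generalized interior point conditions, such as that of Attouch and Brezis (1986), still produce a continuous linear subgradient. However, even for two entropic traders there may be no subgradient on any vector space containing $X$ (Example 5.2).
- Approximate and sequential rules (Hiriart-Urruty and Phelps (1993), Thibault (1997)) need no qualification, but they do not give a single price.
- Facial reduction (Borwein and Wolkowicz (1981)) gives exact statements on a smaller space. Scott (2025) derives from it a qualification-free calculus in $\mathbb R^N$, with up to $N$ reduction steps. See also Martínez-Legaz (1997) and Scott (2026) on the structure of faces.
- For exchange economies on the positive cone, countably additive prices go back to Bewley (1972), and Araujo and Monteiro (1994) construct them on the set of feasible allocations.
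- Svindland (2009) introduces generalized subgradients for law invariant convex risk measures on $L^1$ and gives sufficient conditions for their existence. Liebrich and Svindland (2017) study subgradients on a Banach lattice generated by a monotone risk measure.

We prove a characterization by random price vectors which is valid at *every* allocation with finite risks. Its hypothesis concerns each trader separately: the domain is closed under mixtures with random weights, and exchanging one position of finite risk for another on a small event increases the risk only slightly. We call this monotone continuity, after Arrow (1971). The functionals need not be monotone, cash invariant, law invariant or lower semicontinuous, and they need not share a domain.

The main result is Theorem 3.5. It characterizes optimality by a random price vector $V$ together with $d$ random vectors which describe, in lexicographic order, the constraints that bind in each state. Their number does not depend on the probability space. They vanish if one trader has finite risk on bounded vectors, and then the criterion of [KR] holds with a generalized subdifferential (Corollary 3.6).

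Well-posedness does not imply our hypothesis, and some continuity is unavoidable if prices are to be random vectors. We determine how much is needed for a version of the criterion restricted to two-sided directions. Among functionals with $L^0$-convex domain and the Fatou property, that version holds exactly for the inner continuous ones (Theorems 3.4 and 4.2). The necessity part is a counterpart of the theorem of Jouini et al. (2006) on the Lebesgue property. That theorem was extended by Delbaen (2009) and by Orihuela and Ruiz Galán (2012), and Owari (2014) proved it for finite monotone convex functions on solid spaces. Here neither finiteness nor monotonicity is assumed.

Section 2 introduces the two continuity properties. Section 3 contains the characterizations of minimal total risk and of Pareto optimality, and Section 4 proves the converse. Section 5 treats expected risks and shows by examples that the form of the results cannot be simplified.

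## 2 Risk functionals on $L^0$-convex domains

Let $(\Omega,\mathcal F,P)$ be an arbitrary probability space and $L^0_d$ the space of $\mathbb R^d$-valued random vectors. Relations between random vectors hold almost surely. We write $1_A$ for the ordinary indicator function and $e_j$ for the unit vectors.

A *risk functional* is a proper convex map $L^0_d\to(-\infty,\infty]$. A functional given on a subspace, such as $L^p_d$, is extended by $+\infty$. For risk functionals $\varrho_1,\dots,\varrho_n$ put $D_i:=\operatorname{dom}\varrho_i$ and $D:=D_1+\dots+D_n$. The *admissible allocations* of $X$ and the minimal total risk are

$$\mathcal A(X):=\Big\{\xi\in D_1\times\dots\times D_n \;\Big|\; \sum_{i=1}^n\xi_i=X\Big\},\qquad \varrho(X):=\inf_{\xi\in\mathcal A(X)}\sum_{i=1}^n\varrho_i(\xi_i).$$

The function $\varrho$ is convex with values in $[-\infty,\infty]$, and $\{\varrho<\infty\}=D$. An allocation is *optimal* if it is admissible and attains the infimum.

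A set $C\subseteq L^0_d$ is *$L^0$-convex* if $gY+(1-g)Z\in C$ for all $Y,Z\in C$ and all random variables $0\le g\le1$. Such a set contains all finite convex combinations of its elements with random weights. Sums and translates of $L^0$-convex sets are $L^0$-convex. We call $Y,Z$ an *inner pair* of $C$ if $Y-\delta(Z-Y)$ and $Z+\delta(Z-Y)$ belong to $C$ for some $\delta>0$.

**Definition 2.1** *Let $\psi$ be a risk functional with $L^0$-convex domain, and consider the condition*

$$\limsup_{k\to\infty}\psi\big(Y+1_{A_k}(Z-Y)\big)\le\psi(Y)\quad\text{whenever }P(A_k)\to0. \tag{2.1}$$

*We call $\psi$* monotone continuous *if (2.1) holds for all $Y,Z\in\operatorname{dom}\psi$, and* inner continuous *if it holds for all inner pairs of $\operatorname{dom}\psi$.*

Both terms thus include $L^0$-convexity of the domain. The first property implies the second, and they coincide if the domain is a linear space.

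**Proposition 2.2** *The following risk functionals are monotone continuous.*

1) *Finite continuous convex functionals on $E^d$, where $E$ is a Banach ideal of $L^0$ such that $\|1_{A_k}f\|\to0$ whenever $f\in E$ and $P(A_k)\to0$.*

2) *Proper expected risks $\varrho_r(Y)=\mathbf E[r(\cdot,Y)]$, where $r:\Omega\times\mathbb R^d\to(-\infty,\infty]$ is jointly measurable and convex in the second variable. Here either $r\ge0$ and $Y\in L^0_d$, or $r(\omega,y)\ge-c(1+|y|)$ and $Y\in L^1_d$.*

3) *Increasing risk functionals $\psi$ on $L^1_d$ whose domain is closed under componentwise maxima, and for which $Y_k\downarrow Y$ in $\operatorname{dom}\psi$ implies $\psi(Y_k)\to\psi(Y)$.*

4) *Finite sums and maxima of monotone continuous functionals, if they are proper.*

**Proof:** Statements 1) and 4) are immediate. In 2) the domain is $L^0$-convex because $r(\cdot,gY+(1-g)Z)\le r(\cdot,Y)^++r(\cdot,Z)^+$. Condition (2.1) follows from $\mathbf E[1_{A_k}(r(\cdot,Z)-r(\cdot,Y))]\to0$.

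In 3) the domain is $L^0$-convex because $gY+(1-g)Z\le Y\vee Z$. By passing to subsequences it suffices to check (2.1) when $\sum_kP(A_k)<\infty$. With $B_k:=\bigcup_{j\ge k}A_j$ we then have

$$Y+1_{A_k}(Z-Y)\le Y+1_{B_k}(Z-Y)^+\downarrow Y,$$

and the decreasing sequence lies in the domain. □

Case 1) covers $L^p(Q)$, $1\le p<\infty$, and Orlicz hearts over any $Q\sim P$. Each trader may use a different space and a different belief. Cases 2) and 4) allow statewise convex constraints. For $d=1$, case 3) includes the entropic risk measure and the spectral risk measures $\int_0^1\varphi(u)F_Y^{-1}(u)\,du$ with an increasing, possibly unbounded density $\varphi$.

The minimal total risk inherits the following continuity.

**Lemma 2.3** *Let $\varrho_1,\dots,\varrho_n$ be inner continuous, $\varrho(X)\in\mathbb R$ and $X\pm2h\in D$. If $P(A_k)\to0$, then $\limsup_k\varrho(X+1_{A_k}h)\le\varrho(X)$.*

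**Proof:** Take $\xi\in\mathcal A(X)$, $\xi^\pm\in\mathcal A(X\pm2h)$ and $0<\lambda<\frac12$. Define

$$\eta:=(1-2\lambda)\xi+\lambda\xi^++\lambda\xi^-\in\mathcal A(X),\qquad \zeta:=\tfrac14\xi+\tfrac58\xi^++\tfrac18\xi^-\in\mathcal A(X+h).$$

All six weights are positive, so $\eta_i,\zeta_i$ is an inner pair of $D_i$. The vectors $\eta_i+1_{A_k}(\zeta_i-\eta_i)$ sum to $X+1_{A_k}h$. Hence

$$\limsup_k\varrho(X+1_{A_k}h)\le\sum_i\varrho_i(\eta_i)\le(1-2\lambda)\sum_i\varrho_i(\xi_i)+\lambda\sum_i\big(\varrho_i(\xi_i^+)+\varrho_i(\xi_i^-)\big).$$

Let $\lambda\to0$ and then take the infimum over $\xi$. □

## 3 Characterization of optimal allocations

For a convex set $C$ and $X\in C$, the *two-sided directions* at $X$ form the linear space

$$T_C(X):=\{h\mid X\pm\delta h\in C\text{ for some }\delta>0\}.$$

If $C$ is $L^0$-convex, this space is closed under multiplication by $L^\infty$, since for $|g|\le1$

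$$X+\delta gh=\tfrac{1+g}2(X+\delta h)+\tfrac{1-g}2(X-\delta h).$$

For $T\subseteq L^0_d$ put $T':=\{V\in L^0_d\mid V\cdot h\in L^1\text{ for all }h\in T\}$. For $a\in\mathbb R^d$ we write $a\le_{\rm lex}0$ if $a=0$ or the first nonzero coordinate of $a$ is negative. A finite sum of such vectors vanishes only if every summand does.

### 3.1 Reduction and representation

The first lemma is the algebraic form of facial reduction (compare Scott (2025)). It holds for proper convex functions on any real vector space.

**Lemma 3.1** *Let $X\in D$ and $T:=T_D(X)$.*

1) *For $\xi,\eta\in\mathcal A(X)$ we have $\xi_i-\eta_i\in T$ for all $i$.*

2) *If $\varrho(X)\in\mathbb R$, there is a linear map $\ell:T\to\mathbb R$ with $\varrho(X+h)\ge\varrho(X)+\ell(h)$ for all $h\in T$. For every $\eta\in\mathcal A(X)$ it satisfies*

$$\sum_i\varrho_i(\eta_i)-\varrho(X)=\sum_i\sup_{h\in T}\big\{\ell(h)+\varrho_i(\eta_i)-\varrho_i(\eta_i+h)\big\}. \tag{3.1}$$

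**Proof:** 1) Both $X+(\xi_i-\eta_i)=\xi_i+\sum_{j\ne i}\eta_j$ and $X-(\xi_i-\eta_i)=\eta_i+\sum_{j\ne i}\xi_j$ lie in $D$.

2) For $h\in T$ the convex function $t\mapsto\varrho(X+th)$ is finite at $0$ and less than $+\infty$ near $0$. It therefore never equals $-\infty$, and its right derivative $p(h)$ at $0$ is finite. The map $p$ is sublinear on $T$, and $p(h)\le\varrho(X+h)-\varrho(X)$. The Hahn–Banach theorem gives a linear $\ell\le p$.

For $h_1,\dots,h_n\in T$ we obtain

$$\sum_i\varrho_i(\eta_i+h_i)\ge\varrho\Big(X+\sum_ih_i\Big)\ge\varrho(X)+\sum_i\ell(h_i).$$

This proves "$\ge$" in (3.1). The choices $h_i=\xi_i-\eta_i$ with $\xi\in\mathcal A(X)$ prove "$\le$". □

In a well posed problem on $E^d$, the function $\varrho$ is bounded above near $X$. Then $T=E^d$, $\ell$ is continuous, and Lemma 3.1 yields Theorem 2.2 of [KR]. In general $T$ is not explicit and $\ell$ is merely linear. The next two lemmas describe both by random vectors.

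The first carries out facial reduction in all states simultaneously. For related separation results in $L^0_d$ see Cheridito et al. (2015). We use the measurable minimum theorem (Aliprantis and Border (2006, Theorem 18.19)): a real function on $\Omega\times K$, with $K$ compact metric, which is measurable in the first and continuous in the second variable, has a measurable minimum over $K$ and a measurable minimizer.

**Lemma 3.2 (Statewise facial reduction)** *Let $C\subseteq L^0_d$ be $L^0$-convex with $0\in C$. There is a random $d\times d$ matrix $W$, whose nonzero rows are orthonormal, such that:*

1) *$Wh\le_{\rm lex}0$ for all $h\in C$.*

2) *If $h\in L^0_d$ and $Wh=0$, there are events $B_k\uparrow\Omega$ with $1_{B_k}h\in T_C(0)$.*

**Proof:** Every nonempty $S\subseteq L^0_d$ contains a sequence $(f_m)$ such that each $f\in S$ lies a.s. in the closure of $\{f_m(\omega)\mid m\in\mathbb N\}$. Indeed, for each set $U$ in a countable base of $\mathbb R^d$, choose countably many $f\in S$ for which the union of the events $\{f\in U\}$ has maximal probability, and collect all of them.

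Suppose that the rows $W_1,\dots,W_{j-1}$ have been constructed. Let $L_j(\omega)$ be their orthogonal complement, with $L_1=\mathbb R^d$, and put $C_j:=\{f\in C\mid f\in L_j\text{ a.s.}\}$. Choose a sequence $(f_{j,m})_m$ in $C_j$ as above and define

$$N_j(\omega):=\{w\in L_j(\omega)\mid |w|=1,\ w\cdot f_{j,m}(\omega)\le0\text{ for all }m\}.$$

This is the zero set on the unit sphere of the continuous nonnegative function

$$w\mapsto\sum_{l<j}|w\cdot W_l|+\sum_m2^{-m}\min\{1,(w\cdot f_{j,m})^+\}.$$

We can thus choose $W_j$ measurably, with $W_j\in N_j$ where $N_j\ne\emptyset$ and $W_j=0$ elsewhere. Then $W_j\cdot f\le0$ for all $f\in C_j$.

For $h\in C$ the vector $1_{\{h\in L_j\}}h$ belongs to $C_j$. Hence $W_j\cdot h\le0$ on the event $\{W_1\cdot h=\dots=W_{j-1}\cdot h=0\}$, which proves 1).

Enumerate all $f_{j,m}$ as $f_1,f_2,\dots$ We claim that a.s. $\ker W(\omega)$ is contained in the convex cone generated by $0$ and the $f_m(\omega)$. If all rows are nonzero, the kernel is $\{0\}$. If $W_j(\omega)=0$, the convex cone generated by the $f_{j,m}(\omega)$ lies in $L_j(\omega)$ but in no closed half-space of it. It therefore equals $L_j(\omega)$, which contains $\ker W(\omega)$.

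If $Wh=0$, the events

$$B_k:=\big\{h/k\text{ and }-h/k\text{ lie in }\operatorname{conv}\{0,f_1,\dots,f_k\}\big\}$$

consequently increase to $\Omega$ up to a null set. Minimizing the distance over the simplex of weights shows that $B_k$ is measurable and that the weights can be chosen measurably. Outside $B_k$ put all weight on $0$. By $L^0$-convexity, $\pm1_{B_k}h/k\in C$, which proves 2). □

The next lemma requires no topology on $T$. Step b) of its proof adapts the automatic boundedness argument for band preserving operators (Abramovich et al. (1979)).

**Lemma 3.3 (Representation)** *Let $T\subseteq L^0_d$ be a linear space closed under multiplication by $L^\infty$. Let $\ell:T\to\mathbb R$ be linear, with $\ell(1_{A_k}h)\to0$ whenever $h\in T$ and $P(A_k)\to0$. Then there is $V\in T'$ with $\ell(h)=\mathbf E[V\cdot h]$ for all $h\in T$.*

**Proof:** a) For $h\in T$ the set function $A\mapsto\ell(1_Ah)$ is a finite signed measure, absolutely continuous with respect to $P$. Let $\theta(h)\in L^1$ be its density. Then $\theta$ is linear and $\theta(1_Ah)=1_A\theta(h)$.

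b) We show that $\theta(gh)=g\theta(h)$ for $g\in L^\infty$. Fix $h$ and put $Sg:=\theta(gh)-g\theta(h)$. The linear map $S:L^\infty\to L^1$ commutes with multiplication by indicators and vanishes on simple functions.

Suppose that $B:=\{Sg\ne0\}$ has positive probability for some $g$. For an atom $A$ the function $1_Ag$ is simple, so $1_ASg=0$. Thus $B$ contains no atom, and it contains disjoint events $B_1,B_2,\dots$ of positive probability. Put $a_k:=\mathbf E[1_{B_k}|Sg|]>0$ and choose simple functions $s_k$ with $|g-s_k|\le a_k$. Then

$$f:=\sum_ka_k^{-1}(g-s_k)1_{B_k}$$

is bounded, and $1_{B_k}Sf=a_k^{-1}1_{B_k}Sg$. So $\mathbf E[1_{B_k}|Sf|]=1$ for every $k$, which contradicts $Sf\in L^1$.

c) Apply Lemma 3.2 to $C=T$, for which $T_C(0)=T$. Since $T=-T$, we have $Wh=0$ for all $h\in T$. Let $u_1,\dots,u_d$ be the columns of $I-W^\top W$, the orthogonal projection onto $\ker W$. There are events $G_k\uparrow\Omega$ with $1_{G_k}u_j\in T$ for all $j$. By a), the definition $V^j:=\theta(1_{G_k}u_j)$ on $G_k$ is consistent.

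Every $h\in T$ satisfies $h=\sum_jh^ju_j$. For $A:=G_k\cap\{|h|\le k\}$, step b) gives

$$1_A\theta(h)=\sum_j1_Ah^j\,\theta(1_{G_k}u_j)=1_A\,V\cdot h.$$

Letting $k\to\infty$ yields $V\cdot h=\theta(h)$. □

### 3.2 Inner continuous risk functionals

**Theorem 3.4 (Characterization along two-sided directions)** *Let $\varrho_1,\dots,\varrho_n$ be inner continuous, $\eta\in\mathcal A(X)$ and $T:=T_D(X)$. Then $\eta$ is optimal if and only if*

$$\exists V\in T':\quad\varrho_i(\eta_i+h)\ge\varrho_i(\eta_i)+\mathbf E[V\cdot h]\quad\text{for all }h\in T,\ 1\le i\le n. \tag{3.2}$$

*Moreover, whenever $\varrho(X)$ is finite, whether attained or not, there is one $V\in T'$ such that (3.1) holds for all admissible allocations with $\ell(h)=\mathbf E[V\cdot h]$.*

**Proof:** Let $\varrho(X)$ be finite and take $\ell$ from Lemma 3.1. As $D$ is $L^0$-convex, $T$ is closed under multiplication by $L^\infty$. Let $h\in T$, scaled so that $X\pm2h\in D$, and let $P(A_k)\to0$. Lemma 2.3, applied to $h$ and to $-h$, gives

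$$\limsup_k\big(\pm\ell(1_{A_k}h)\big)\le\limsup_k\varrho(X\pm1_{A_k}h)-\varrho(X)\le0.$$

So Lemma 3.3 represents $\ell$ by some $V\in T'$. This proves the last assertion.

Each supremum in (3.1) is nonnegative. If $\eta$ is optimal, all of them vanish, which is (3.2). Conversely, assume (3.2) and let $\xi\in\mathcal A(X)$. By Lemma 3.1 we may insert $h=\xi_i-\eta_i$ for trader $i$. Summation gives $\sum_i\varrho_i(\xi_i)\ge\sum_i\varrho_i(\eta_i)$. □

### 3.3 Monotone continuous risk functionals

Under monotone continuity the space $T$ can be eliminated, so that the criterion is checked for each trader on that trader's own domain. We say that $V\in L^0_d$ *supports $\varrho_i$ at $\eta_i$ against* $Y\in D_i$ if

$$\big(V\cdot(Y-\eta_i)\big)^+\in L^1\quad\text{and}\quad\varrho_i(Y)\ge\varrho_i(\eta_i)+\mathbf E[V\cdot(Y-\eta_i)]. \tag{3.3}$$

The expectation may equal $-\infty$. The *generalized subdifferential* $\partial_0\varrho_i(\eta_i)$ consists of all $V$ which satisfy (3.3) for every $Y\in D_i$. If $\varrho_i$ is given on $E^d$ and $V\in(E^d)'$, this is the usual subgradient inequality.

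**Theorem 3.5 (Characterization without well-posedness)** *Let $\varrho_1,\dots,\varrho_n$ be monotone continuous and $\eta\in\mathcal A(X)$. The following are equivalent:*

1) *$\eta$ is optimal.*

2) *There are a random $d\times d$ matrix $W$ and $V\in L^0_d$ such that, for all $i$ and all $Y\in D_i$:*

   a) *$W(Y-\eta_i)\le_{\rm lex}0$ a.s.;*

   b) *if $W(Y-\eta_i)=0$ a.s., then $V$ supports $\varrho_i$ at $\eta_i$ against $Y$.*

*The same pair $(W,V)$ can be used for all optimal allocations of $X$.*

**Proof:** 1) ⇒ 2) Take $W$ from Lemma 3.2 for $C=D-X$, and $V$ from the last assertion of Theorem 3.4. Neither depends on $\eta$, and $V$ satisfies the inequalities in (3.2). Let $Y\in D_i$ and $h:=Y-\eta_i$. Then $h\in D-X$, which gives a).

Suppose that $Wh=0$, and choose $B_k\uparrow\Omega$ with $1_{B_k}h\in T_D(X)$. Since $\eta_i+1_{B_k}h=Y+1_{B_k^c}(\eta_i-Y)$, conditions (3.2) and (2.1) imply

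$$\limsup_k\mathbf E[1_{B_k}V\cdot h]\le\limsup_k\varrho_i(\eta_i+1_{B_k}h)-\varrho_i(\eta_i)\le\varrho_i(Y)-\varrho_i(\eta_i). \tag{3.4}$$

The same argument applies to $\eta_i+1_{\{V\cdot h>0\}}h\in D_i$ in place of $Y$. By monotone convergence it shows that $(V\cdot h)^+\in L^1$. Therefore $\mathbf E[1_{B_k}V\cdot h]\to\mathbf E[V\cdot h]$ in $[-\infty,\infty)$, and (3.4) gives b).

2) ⇒ 1) Let $\xi\in\mathcal A(X)$ and $h_i:=\xi_i-\eta_i$. The vectors $Wh_i$ are lexicographically nonpositive and sum to zero, so all of them vanish. By b), the variables $V\cdot h_i$ have integrable positive parts. As they sum to zero, they are integrable. Adding the inequalities (3.3) gives $\sum_i\varrho_i(\xi_i)\ge\sum_i\varrho_i(\eta_i)$. □

The matrix $W$ is needed only if $X$ meets the boundary of the aggregate constraints state by state. Let $\overline D$ be the closure of $D$ for convergence in probability.

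**Corollary 3.6 (One price vector)** *Let $\varrho_1,\dots,\varrho_n$ be monotone continuous. Suppose that $L^\infty_d\subseteq D_i$ for at least one $i$, or more generally that $X\pm\varepsilon e_j\in\overline D$, $1\le j\le d$, for some random variable $\varepsilon>0$. Then $\eta\in\mathcal A(X)$ is optimal if and only if*

$$\bigcap_{i=1}^n\partial_0\varrho_i(\eta_i)\ne\emptyset.$$

**Proof:** If $L^\infty_d\subseteq D_i$, then $D$ contains a translate of $L^\infty_d$, so $\overline D=L^0_d$. Under the general hypothesis, let $W$ be the matrix used in the preceding proof. The inequality $W_1\cdot(Z-X)\le0$ extends from $Z\in D$ to $Z\in\overline D$, and hence $W_1=0$. The second row then satisfies the same inequality, and by induction $W=0$. The claim follows from Theorem 3.5. □

We also obtain a version of the Pareto criterion of [KR, Theorem 2.4].

**Corollary 3.7 (Pareto optimal allocations)** *Let each $\varrho_i$ be monotone continuous and finite on $L^\infty_d$, and suppose that none of them attains its infimum. Then $\eta\in\mathcal A(X)$ is Pareto optimal if and only if there are $\gamma\in\mathbb R^n_{>0}$ and $V\in L^0_d$ with $V\in\gamma_i\,\partial_0\varrho_i(\eta_i)$ for all $i$.*

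**Proof:** If the condition holds, $\eta$ minimizes $\sum_i\gamma_i\varrho_i(\xi_i)$ by Corollary 3.6, and so it is Pareto optimal.

Conversely, let $\eta$ be Pareto optimal. Then $(\varrho_i(\eta_i))_i$ is a boundary point of the convex set $\{(\varrho_i(\xi_i))_i\mid\xi\in\mathcal A(X)\}+\mathbb R^n_+$. Hence $\eta$ minimizes the weighted total risk for some $\gamma\in\mathbb R^n_+\setminus\{0\}$. With the convention $0\cdot\infty=\infty$, the functionals $\gamma_i\varrho_i$ are monotone continuous. Corollary 3.6 gives $V\in\bigcap_i\partial_0(\gamma_i\varrho_i)(\eta_i)$.

Suppose that $\gamma_j=0$. For $y\in\mathbb Q^d$ put $A:=\{V\cdot(y-\eta_j)>0\}$. Testing against $\eta_j+1_A(y-\eta_j)\in D_j$ shows that $P(A)=0$. Since $y$ is arbitrary, $V=0$. But then $\eta_i$ minimizes $\varrho_i$ whenever $\gamma_i>0$, a contradiction. □

## 4 Necessity of inner continuity

A risk functional $\psi$ with $L^0$-convex domain has the *Fatou property* if

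$$\psi\big(Y+g(Z-Y)\big)\le\liminf_k\psi\big(Y+g_k(Z-Y)\big)$$

whenever $Y,Z\in\operatorname{dom}\psi$, $0\le g_k\le1$ and $g_k\to g$ a.s. This follows from lower semicontinuity under dominated a.s. convergence. It also follows from norm lower semicontinuity on a space as in Proposition 2.2 1).

We show that within this class the hypothesis of Theorem 3.4 cannot be weakened. The main step is a lemma of James type. Its proof combines a gliding hump with a series construction in the spirit of Simons (1972). For other versions of James' theorem for convex functions see Moors and White (2019).

Below, $\|\cdot\|$ is the norm of $\ell^1$ and $e_k$ is the $k$-th unit sequence. For a sequence $v$, we write $v_{\le N}$ and $v_{>N}$ for the sequences in which all other coordinates are replaced by zero.

**Lemma 4.1** *Let $0<\delta\le1$, $J:=[-2\delta,1+2\delta]^{\mathbb N}$ and $J_0:=[-\delta,1+\delta]^{\mathbb N}$. Let $F:J\to\mathbb R$ be convex and lower semicontinuous for coordinatewise convergence. Suppose that for each $t\in J_0$ there is $v\in\ell^1$ with*

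$$F(s)\ge F(t)+\langle v,s-t\rangle\quad\text{for all }s\in J_0. \tag{4.1}$$

*Then $\inf_kF(e_k)\le F(0)$.*

**Proof:** Every segment in $J_0$ can be prolonged at both ends within $J$, so $F$ is continuous along it. Assume, for a contradiction, that $F(0)=0$ and $F(e_k)>\varepsilon>0$ for all $k$.

a) We construct $p,q\in J_0$ and $N\in\mathbb N$ with $p_{>N}=0$ and $F(p)<\varepsilon$ such that

$$F(t)>\varepsilon\quad\text{if }t\in J_0,\ t_{\le N}=p,\text{ and }t-q\text{ has finite support}. \tag{4.2}$$

Let $v_k$ satisfy (4.1) at $e_k$. It is nonzero because $F(0)<F(e_k)$. Put $w_k:=v_k/\|v_k\|$. A subsequence converges coordinatewise to some $w$ with $\|w\|\le1$. Along it choose integers $0=b_0<k_1\le b_1<k_2\le b_2<\dots$ with

$$\|(w_{k_m}-w)_{\le b_{m-1}}\|<1/m,\qquad\|(w_{k_m})_{>b_m}\|<1/m.$$

Let $z_m$ equal $w_{k_m}$ on the block $I_m:=(b_{m-1},b_m]$ and zero elsewhere. Then

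$$\|w_{k_m}-w-z_m\|\to0,\qquad\|z_m\|\to1-\|w\|.$$

Define $q:=e_{k_m}+\delta\operatorname{sign}(z_m)$ on $I_m$.

If $w=0$, put $p:=0$ and $N:=1$. Otherwise fix $j$ with $w^j\ne0$. Put $p:=\beta\operatorname{sign}(w^j)e_j$, where $0<\beta\le\delta$ is so small that $F(p)<\varepsilon$, and choose $N\ge j$ with $2\|w_{>N}\|<\beta|w^j|$. In both cases

$$\langle w,t\rangle+\delta(1-\|w\|)>0\quad\text{for all }t\in J_0\text{ with }t_{\le N}=p.$$

For $t$ as in (4.2) and large $m$ we have $\langle z_m,t-e_{k_m}\rangle=\delta\|z_m\|$. Consequently

$$\langle w_{k_m},t-e_{k_m}\rangle\to\langle w,t\rangle+\delta(1-\|w\|)>0.$$

For large $m$, (4.1) now gives $F(t)\ge F(e_{k_m})>\varepsilon$. This proves (4.2).

b) Put $\kappa:=(\varepsilon-F(p))/2$ and $c_m:=F(p)+\kappa(1-2^{-m})$. The $c_m$ increase strictly to $c:=\varepsilon-\kappa$. We construct integers $N=N_0<N_1<\dots$ and numbers $0=\sigma_0<\sigma_1<\dots<1$ such that the points

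$$s_m:=p+\sum_{j=1}^m(\sigma_j-\sigma_{j-1})\,q_{>N_j}\in J_0$$

satisfy $F(s_m)=c_m+\kappa\sigma_m$. This holds for $m=0$.

Given $s_{m-1}$, lower semicontinuity provides $N_m>N_{m-1}$ such that

$$F(t)>F(s_{m-1})-1/m\quad\text{for all }t\in J\text{ with }t_{\le N_m}=(s_{m-1})_{\le N_m}. \tag{4.3}$$

For $\sigma_{m-1}\le\sigma\le1$ let $s(\sigma):=s_{m-1}+(\sigma-\sigma_{m-1})q_{>N_m}\in J_0$. The continuous function $F(s(\sigma))-\kappa\sigma$ equals $c_{m-1}$ at $\sigma_{m-1}$. By (4.2) it exceeds $\varepsilon-\kappa=c$ at $\sigma=1$. It thus takes the value $c_m$ at some $\sigma_m\in(\sigma_{m-1},1)$, which completes the induction.

c) Let $\sigma:=\lim_m\sigma_m$ and $t:=\lim_ms_m\in J_0$. The point $t$ agrees with $s_m$ in the first $N_{m+1}$ coordinates. So (4.3) gives $F(t)\ge\lim_mF(s_m)=c+\kappa\sigma$. Let $v$ satisfy (4.1) at $t$. Then

$$\kappa(\sigma-\sigma_m)\le F(t)-F(s_m)\le\langle v,t-s_m\rangle\le2(\sigma-\sigma_m)\,\|v_{>N_{m+1}}\|.$$

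Dividing by $\sigma-\sigma_m>0$ and letting $m\to\infty$ gives $\kappa\le0$, a contradiction. □

**Theorem 4.2 (Necessity)** *Let $\psi$ be a risk functional with $L^0$-convex domain $C$ and the Fatou property, and let $n\ge2$. The following are equivalent:*

1) *$\psi$ is inner continuous.*

2) *If $\varrho_1=\psi$ and $\varrho_2,\dots,\varrho_n$ are inner continuous, every optimal allocation of every $X$ satisfies (3.2).*

3) *If $\varrho_1=\dots=\varrho_n=\psi$, every optimal allocation of every $X$ satisfies (3.2).*

4) *For every $Y\in C$ there is $V\in T_C(Y)'$ with $\psi(Y+h)\ge\psi(Y)+\mathbf E[V\cdot h]$ for all $h\in T_C(Y)$.*

**Proof:** By Theorem 3.4, statement 1) implies 2) and 3). To deduce 4) from 2), let $\varrho_2,\dots,\varrho_n$ have domain $\{0\}$. To deduce 4) from 3), note that by convexity $(Y,\dots,Y)$ is an optimal allocation of $nY$, and that $T_{nC}(nY)=T_C(Y)$.

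4) ⇒ 1) Suppose that (2.1) fails for an inner pair $Y,Z$. Put $h:=Z-Y$ and choose $0<\delta\le1$ with $Y-2\delta h,\ Z+2\delta h\in C$. The function

$$G(g):=\psi(Y+gh)-\psi(Y)$$

is finite and convex on the set of random variables $-2\delta\le g\le1+2\delta$. By the Fatou property it is lower semicontinuous there for convergence in probability. There are $\varepsilon>0$ and events $A_k$ with $P(A_k)\to0$ and $G(1_{A_k})>\varepsilon$.

Choose $\alpha_k>0$ such that $G(1_{A_k\setminus B})>\varepsilon$ whenever $P(B)<\alpha_k$. After passing to a subsequence we have $\sum_{j>k}P(A_j)<\alpha_k$ for all $k$. The events $A_k':=A_k\setminus\bigcup_{j>k}A_j$ are then disjoint, and $G(1_{A_k'})>\varepsilon$.

For $t\in J$ put $g_t:=\sum_kt^k1_{A_k'}$, where $t^k$ is the $k$-th coordinate of $t$, and $F(t):=G(g_t)$. Then $F$ is convex and lower semicontinuous for coordinatewise convergence. For $t\in J_0$, the vector $Y_t:=Y+g_th$ satisfies $Y_t\pm\delta h\in C$. Thus $gh\in T_C(Y_t)$ for all $g\in L^\infty$.

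If $V$ is given by 4) at $Y_t$, the sequence $v^k:=\mathbf E[1_{A_k'}V\cdot h]$ is absolutely summable and satisfies (4.1). Since $F(0)=0$ and $F(e_k)>\varepsilon$ for all $k$, this contradicts Lemma 4.1. □

**Remark:** Theorem 4.2 concerns the criterion (3.2). We do not claim that monotone continuity is necessary for the stronger conclusion of Theorem 3.5.

## 5 Expected risks and examples

In [KR] expected risks are treated under polynomial growth or, for $d=1$, on Orlicz hearts with ordered Young functions. Corollary 3.6 needs neither restriction, and the other traders need not use expected risks.

**Corollary 5.1 (Borch's rule)** *Let $r:\mathbb R^d\to[0,\infty)$ be convex and differentiable, let $\varrho_1=\varrho_r$ on $L^0_d$, and let $\varrho_2,\dots,\varrho_n$ be monotone continuous. Then $\eta\in\mathcal A(X)$ is optimal if and only if*

$$\nabla r(\eta_1)\in\partial_0\varrho_i(\eta_i),\qquad2\le i\le n.$$

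**Proof:** Since $L^\infty_d\subseteq D_1$, it suffices to show that $\partial_0\varrho_r(\eta_1)=\{\nabla r(\eta_1)\}$. Integrating the gradient inequality shows that $\nabla r(\eta_1)$ belongs to this set. Conversely, let $V$ belong to it, and for $y\in\mathbb Q^d$ put

$$A:=\{V\cdot(y-\eta_1)>r(y)-r(\eta_1)\}.$$

Testing against $\eta_1+1_A(y-\eta_1)$ gives $P(A)=0$. Hence $V$ is a.s. a subgradient of $r$ at $\eta_1$. □

If all traders use such expected risks, the criterion reads $\nabla r_i(\eta_i)=\nabla r_j(\eta_j)$. That special case can also be obtained by minimizing state by state (compare Rockafellar and Wets (1998, Theorem 14.60)). The price need not be integrable: for $r(y)=e^{y^2}$ it equals $2\eta_1e^{\eta_1^2}$, while admissibility only requires $\mathbf E[e^{\eta_1^2}]<\infty$.

The next example shows that no choice of Banach space allows ordinary subgradients to replace the generalized ones.

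**Example 5.2 (Entropic traders)** Let $d=1$, $n=2$ and $\varrho_1(Y)=\varrho_2(Y)=\log\mathbf E[e^Y]$ on $L^1$. Let $Z\ge0$ have density proportional to $e^{-z}(1+z)^{-2}$. Then $Z\in L^p$ for all $p<\infty$, and $(Z,Z)$ is an optimal allocation of $X=2Z$.

Put $V:=e^Z/\mathbf E[e^Z]$. Jensen's inequality under the measure $V\,dP$ gives $V\in\partial_0\varrho_1(Z)$, in agreement with Corollary 3.6. On the other hand, a real linear subgradient $\ell$ at $Z$, on any vector space containing $X$, would satisfy

$$\ell(Z)\ge\frac{\varrho_1(Z)-\varrho_1((1-t)Z)}{t}\ge\mathbf E\Big[V\,\frac{1-e^{-tZ}}{t}\Big]\longrightarrow\mathbf E[VZ]=\infty\quad(t\downarrow0).$$

So none exists. In particular, a qualification is also needed in Theorem 2.4 and Corollary 2.5 of [KR].

The number of rows of $W$ in Theorem 3.5 cannot be reduced, even for lower semicontinuous functionals.

**Example 5.3 (All $d$ levels are needed)** Let $n=d\ge2$ and work on $L^1_d$. For $j<d$ put

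$$K_j:=\{ae_j+be_{j+1}\mid a\le-b^2\},$$

and let $\varrho_j(Y)=0$ if $Y\in K_j$ a.s. and $\varrho_j(Y)=\infty$ otherwise. Let $\varrho_d(-Ue_d):=-\mathbf E[\sqrt U]$ for $U\in L^1_+$, and $\varrho_d:=\infty$ elsewhere. These functionals are lower semicontinuous, and they are monotone continuous by Proposition 2.2. Inspecting the coordinates in increasing order shows that $\eta=0$ is the only admissible allocation of $X=0$. It is therefore optimal.

Let $(W,V)$ satisfy condition 2) of Theorem 3.5. We show that $W$ is a.s. invertible. Put $M_m:=\operatorname{span}\{e_m,\dots,e_d\}$ and $M_{d+1}:=\{0\}$. Outside one null set,

$$W(-b^2e_j+be_{j+1})\le_{\rm lex}0\quad\text{for all }b\in\mathbb Q\text{ and }j<d.$$

If the first $l-1$ rows have common kernel $M_m$, these relations force $W_l^{j+1}=0$ for $m\le j<d$. The first $l$ rows then have common kernel $M_m$ or $M_{m+1}$. By induction, $\ker W$ is one of the spaces $M_m$.

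If $W$ were singular with positive probability, there would thus be a constant $c$ and an event $A$ with $P(A)>0$ on which $We_d=0$ and $|V|\le c$. Condition b) for $\varrho_d$ and $Y=-a1_Ae_d$ would give $\sqrt a\le ca$ for all $a>0$, which is false.

Finally, continuity on a merely convex domain is not sufficient for (3.2).

**Example 5.4 (A domain which is not $L^0$-convex)** On $[0,1]$ with Lebesgue measure, let $C$ consist of the $1$-Lipschitz functions bounded by $1$, and put $\psi(Y):=Y(0)$ on $C$. The set $C$ is convex and compact in $L^p$, and $\psi$ is continuous on it. For $\varrho_1=\varrho_2=\psi$, the allocation $(0,0)$ of $X=0$ is optimal, and $T$ is the space of Lipschitz functions. Condition (3.2) would give $V\in L^1$ with $\mathbf E[Vh]=h(0)$ for all $h\in T$. The functions $h_k(\omega)=(1-k\omega)^+$ show that this is impossible.
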